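# Angular Watermarking: The Exact Frontier of Public Subspace Validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer without the key can certify that a candidate subspace overlaps the carrier of an angular watermark. He's certificates for this task either lose overlap permanently or, in ambient dimension $p$, use order $p^{3/2}$ observations, rising to $p^2$ at unknown signal strength. We determine the optimal dependence on dimension and confidence. For a carrier of dimension $m$, put $\psi(t)=[t-\frac2m\lfloor\frac m2(1-t)\rfloor]_+$. Certifying overlap above $s$ for every candidate of overlap at least $t$ takes $\Theta(\log(1/\delta))$ observations if $s<\psi(t)$, and $\Theta(p+\log(1/\delta))$ if $\psi(t)\le s<t$. Neither upper bound uses the signal strength. The first rests on an identifiability theorem for the projected law. For full-rank candidates it has no geometric loss and converges at a dimension-free root-$n$ rate. The second is attained in polynomial time, with explicit constants and no geometric loss for any candidate. The lower bounds hold for all procedures. The results assume the exact iid latent model, with ranks, angular parameter and overlap levels held fixed.

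**Keywords:** Latent watermarking · Subspace validation · Minimax sample complexity · Identifiability · Non-Gaussian component analysis

## 1 Introduction

Checking a proposed watermark carrier can be cheaper than finding one. In an angular model with refreshed payloads, He [1, Theorem 5] gave a public lower confidence bound for the overlap $o$ of a frozen candidate. Its observation count does not grow with the ambient dimension $p$. However, it converges to a fourth-order energy $\rho_4$, for which the guarantee is $[4o-3]_+\le\rho_4\le o$. An isotropically tilted candidate has $\rho_4=o^4$, and an unknown signal strength $c$ costs a further factor $c^2$.

We ask how much of this loss belongs to the statistic and how much to the problem. In the worst case, the unavoidable loss comes from carrier blocks of which the candidate sees only a Gaussian plane. The remaining loss can be removed with a number of observations independent of $p$. Removing all of it takes order $p$.

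**Threat and observation model.** The validator knows $p$, the carrier dimension $m$ and a candidate chosen independently of the validation data. It receives exact iid unit directions. It knows neither the key, the payload nor the angular parameter.

**Contributions.** First, we prove that the law projected onto the candidate determines the total mass of all carrier blocks seen with rank at least three. The blocks may overlap arbitrarily after projection. This gives a dimension-free certificate that reaches $\psi(o)\ge[2o-1]_+$ for every candidate, and reaches $o$ for every full-rank candidate.

Second, we give a polynomial-time certificate with loss $O\big(rc^{-1}\sqrt{(p+\log(1/\delta))/n}\big)$ for every rank-$r$ candidate.

Third, we show that any procedure exceeding $\psi$ in the worst case needs order $p$ observations. Together these results give the dichotomy of Theorem 1, including its boundary case.

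**Table 1.** Public overlap certificates at fixed ranks, accuracy and confidence.

| Certificate | Signal strength | Large-sample limit | Order in $p$ |
|---|---|---|---|
| Four-index [1, Theorem 5] | known / unknown | $\rho_4$ / $c^2\rho_4$ | $1$ |
| One-index [1, Appendix D.4] | known / unknown | $o$ | $p^{3/2}$ / $p^2$ |
| Theorem 3 | unknown | at least $\psi(o)$, and $o$ at full rank | $1$ |
| Theorem 4 | unknown | $o$ | $p$ |

**Scope and reading guide.** Section 2 states the model and the dichotomy. Sections 3 and 4 construct the certificates, and Section 5 proves the lower bounds. Appendices A–C complete the proofs.

**Relation to earlier work.** The model, its fourth cumulant, the radial lift and the validation problem are due to He [1]. That paper also notes that a Gaussian plane can carry overlap with zero four-index energy. Its support estimator [1, Theorem 14] reaches fixed accuracy with order $p$ observations, but needs the angular parameter and has no running-time bound.

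Carrier recovery is an instance of non-Gaussian component analysis [2]. For one hidden direction with a fourth-order signal, order $p$ observations are statistically necessary, and low-degree evidence indicates that efficient methods need about $p^2$ [3,4]. Our lower bound uses the same standard second-moment method as [4], with part of the frame revealed. Using a known subspace to reach further directions is central to multi-index learning [5]. Our contraction rounds are a model-specific form of that idea.

Kumar et al. [6] score candidate solutions of noisy independent component analysis through characteristic functions, without bounding overlap. Testing a parameter with fewer observations than learning it requires appears in [7,8]. Related identifiability questions concern unknown noise in deconvolution [9,10] and overcomplete mixtures of scalar sources [11]. Here the sources are four-dimensional, and the Gaussian covariance is the unknown of interest. Minimizing a functional over a confidence neighbourhood follows Donoho [12], and the metric we use is the Gaussian-kernel discrepancy [13].

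## 2 The cost of a public certificate

### 2.1 The angular law

Identify $\mathbb R^4$ with $\mathbb C^2$. For $0\le a\le1/2$ and $\theta=\pi a$, a carrier block is

$$V_j=\big(R_je^{i\Theta_j},\ iS_jT_je^{i(\Theta_j+D_j)}\big).$$

Here $R_j,T_j$ are standard Rayleigh variables, $\Theta_j$ is a uniform phase, $S_j$ is a fair sign and $D_j$ is uniform on $[-\theta,\theta]$. All are independent. Stack $b$ independent blocks into $V\in\mathbb R^m$, where $m=4b<p$.

A key is a matrix $Q\in\mathbb R^{p\times m}$ with orthonormal columns and range $U$. The latent vector $Z$ is $QV$ plus an independent standard Gaussian vector on $U^\perp$. Let $P_j$ project onto block $j$, and put $P_U=\sum_jP_j$. The signal strength is $c=\sin(2\pi a)/(2\pi a)$, with $c=1$ at $a=0$.

Multiplying the observed direction $Z/\|Z\|$ by an independent $\chi_p$ variable reproduces the law of $Z$ [1, Lemma 2]. We therefore work with iid copies $Z_1,\dots,Z_n$.

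**Lemma 1.** *For $x=(z,w)\in\mathbb C^2$ and $f(x)=\operatorname{Re}(\bar z^2w^2)$,*

$$\log\mathbb Ee^{\langle x,V_1\rangle}=\tfrac12|x|^2-\tfrac c8f(x)\big(1-\tfrac16|x|^2\big)+O(|x|^8).\tag{1}$$

*Proof.* Let $\phi$ be the relative phase of the block. Expanding in modified Bessel functions and averaging $\Theta_1$ gives

$$\mathbb Ee^{\langle x,V_1\rangle}=\sum_{k\in\mathbb Z}\mathbb EI_k(R_1|z|)\,\mathbb EI_k(T_1|w|)\,e^{ik\arg(\bar zw)}\,\mathbb Ee^{-ik\phi}.$$

The last factor is zero for odd $k$ and $-c$ for $k=\pm2$. Terms with $|k|\ge4$ contribute $O(|x|^8)$. Finally, $\mathbb EI_0(R_1\rho)=e^{\rho^2/2}$ and $e^{-\rho^2/2}\mathbb EI_2(R_1\rho)=\frac{\rho^2}4(1-\frac{\rho^2}6)+O(\rho^6)$. ∎

Thus $\mathbb EZZ^T=I_p$, and the fourth cumulant of a block is the quartic $-3cf$, in agreement with [1, Theorem 1].

### 2.2 An exact dichotomy

Fix a candidate $B\in\mathbb R^{p\times r}$ with orthonormal columns and range $W$. Its overlap is $o=\|Q^TB\|_F^2/m$. A *certificate at level $\delta$* is a possibly randomized statistic $\ell$ such that $\Pr\{\ell\le o\}\ge1-\delta$ for every key and every $a\in[0,1/2]$.

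For a given $a$, let $n^*(s,t)$ be the least $n$ for which some certificate satisfies $\Pr\{\ell>s\}\ge1-\delta$ for every key with $o\ge t$. Define

$$\psi(t)=\Big[t-\frac2m\Big\lfloor\frac{m(1-t)}2\Big\rfloor\Big]_+.$$

**Theorem 1 (Validation frontier).** *Fix $r\ge m$, $0<a<1/2$ and $0\le s<t\le1$. Uniformly over $p\ge r+2m$ and $0<\delta\le1/4$,*

$$n^*(s,t)\asymp\begin{cases}\log(1/\delta),&s<\psi(t),\\ p+\log(1/\delta),&s\ge\psi(t).\end{cases}$$

*The implied constants depend only on $m,r,a,s,t$. The second rate is attained in polynomial time. Both lower bounds hold even when $a$ is public.*

*Proof.* Theorems 3 and 4 give the upper bounds, and Theorem 5 gives the lower bounds. ∎

In particular, a positive dimension-free certificate can be guaranteed exactly when $t>1/2$. There is no loss when $t>1-2/m$. For $m=16$ and $t=0.6$ the frontier is $0.225$, whereas $[4t-3]_+=0$.

## 3 Validation from the projected law

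### 3.1 What survives projection

Let $\Omega$ be the compact set of pairs $\omega=(L,a)$ with $L\in\mathbb R^{m\times r}$, $\|L\|_{\rm op}\le1$ and $0\le a\le1/2$. Let $\mu_\omega$ be the law of $L^TV+(I-L^TL)^{1/2}g$, where $g\sim N(0,I_r)$ is independent of $V$. If $\nu_a$ is the characteristic function of $V$, that of $\mu_\omega$ is

$$\varphi_\omega(\xi)=\nu_a(L\xi)\,e^{-(|\xi|^2-|L\xi|^2)/2}.\tag{2}$$

The projection $B^TZ$ has law $\mu_\omega$ with $L=Q^TB$. This family does not involve $p$. Write $L_j$ for the four rows of block $j$, and put

$$o(L)=\frac{\|L\|_F^2}m,\qquad \mathcal V(L)=\sum_{j:\,\operatorname{rank}L_j\ge3}L_j^TL_j.$$

**Theorem 2 (Identifiable mass).** *Suppose $0<a<1/2$ and $\mathcal V(L)\ne0$. If $(L',a')\in\Omega$ and $\mu_{L',a'}=\mu_{L,a}$, then $a'=a$ and $\mathcal V(L')=\mathcal V(L)$.*

*Proof outline.* The growth rate of the moment generating function is a sum of piecewise algebraic functions, one for each block. Linear independence of square roots separates this sum into classes. A block of rank at least three produces a jump in one class that no other block can cancel. The location of the jump determines $L_j^TL_j$ up to scale, and its size determines the total scale. Appendix A gives the complete proof.

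For laws $\mu,\mu'$ with characteristic functions $\varphi,\varphi'$, define the metric

$$d(\mu,\mu')^2=\mathbb E_{\xi\sim N(0,I_r)}|\varphi(\xi)-\varphi'(\xi)|^2.$$

**Proposition 1 (Stability at full rank).** *For $0<a<1/2$ and $\lambda>0$ there is $K=K(m,r,a,\lambda)$ such that*

$$|o(L)-o(L')|\le K\,d(\mu_{L,a},\mu_{L',a'})$$

*whenever $(L,a),(L',a')\in\Omega$ and $LL^T\succeq\lambda I_m$.*

The proof is in Appendix B. It uses the sixth-order term of (1) to separate overlap from signal strength.

### 3.2 A dimension-free certificate

Let $\hat\mu$ be the empirical law of $B^TZ_1,\dots,B^TZ_n$. Define

$$\varepsilon_n=\frac{1+\sqrt{2\log(1/\delta)}}{\sqrt n},\qquad \ell_0=\min\{o(L'):(L',a')\in\Omega,\ d(\hat\mu,\mu_{L',a'})\le\varepsilon_n\},$$

with $\ell_0=0$ if the set is empty.

**Theorem 3 (Dimension-free certificate).** *Let $L=Q^TB$. For every key and every $a\in[0,1/2]$, the following hold on one event of probability at least $1-\delta$.*

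1. *$\ell_0\le o$.*
2. *Suppose $0<a<1/2$, $o\ge t$ and $0\le s<\psi(t)$. Then $\ell_0>s$ whenever $2\varepsilon_n<\Delta$, where $\Delta>0$ depends only on $m,r,a,s,t$.*
3. *If $0<a<1/2$ and $LL^T\succeq\lambda I_m$ with $\lambda>0$, then $\ell_0\ge o-2K\varepsilon_n$, with $K$ from Proposition 1.*

*Proof.* The distance $d(\hat\mu,\mu_{L,a})$ is the norm of a centered average of $n$ independent unit vectors in a Hilbert space. Its mean is at most $n^{-1/2}$, and changing one observation changes it by at most $2/n$. By the bounded-differences inequality it is at most $\varepsilon_n$ with probability at least $1-\delta$.

On this event the true parameter is feasible, which proves part 1. Every feasible law is within $2\varepsilon_n$ of the true law, so Proposition 1 proves part 3.

For part 2, suppose $o(L)\ge t$ and exactly $h$ blocks have rank at most two. These blocks have $\|L_j\|_F^2\le2$, and the others have $\|L_j\|_F^2\le4$. Hence $mt\le m-2h$, so $h\le\lfloor m(1-t)/2\rfloor$ and

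$$\operatorname{tr}\mathcal V(L)\ge mt-2h\ge m\psi(t)>ms.$$

By Theorem 2, every $(L',a')$ with the same law has $o(L')>s$. The function $d(\mu_{L,a},\mu_{L',a'})$ is therefore positive on the compact set $\{o(L)\ge t,\ o(L')\le s\}$. It is continuous by dominated convergence. Take $\Delta$ to be its minimum. ∎

The eight candidates of [1, Section 3.4] are reported to have full rank [1, Appendix C.5]. Their mean large-sample certificate is therefore $0.600$ under Theorem 3. The four-index limit is $0.301$, even at known $c$.

## 4 Validation of an arbitrary candidate

### 4.1 Two contractions reach a whole block

For symmetric $A$, the cumulant contraction is

$$C(A)=\mathbb E[(Z^TAZ)ZZ^T]-\operatorname{tr}(A)I-2A.$$

By independence, $C(A)=\sum_jP_jC(P_jAP_j)P_j$. In particular it vanishes on $U^\perp$. If $v$ lies in one coordinate plane of a block, then $C(vv^T)$ sees only the other plane. A second contraction restores the missing directions.

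**Lemma 2.** *Let $c>0$, $v\in\mathbb R^p$, $\tau_j=\|P_jv\|^2$ and $C_v=C(vv^T)$. Then*

$$\|C_vP_j\|_F^2\ge\tfrac12c^2\tau_j^2,\qquad \|C_v\|_*\le2c\|v\|^2,\qquad C_v^2+c^{-2}C(C_v)^2\succeq\frac{c^2}8\sum_j\tau_j^2P_j,$$

*where $\|\cdot\|_*$ is the nuclear norm. Moreover, $\|C(A)\|_{\rm op}\le3c\|A\|_{\rm op}$ for every symmetric $A$.*

For $n\ge3$, split the data into three batches of size $n_0=\lfloor n/3\rfloor$. Put

$$x=4p+\log(1/\delta),\qquad \kappa=\sqrt{n_0/x},\qquad \eta=160\sqrt{x/n_0}.$$

Let $[\,\cdot\,]_\kappa$ denote clipping to $[-\kappa,\kappa]$. On one batch define

$$\widehat C(A)=\frac1{n_0}\sum_i[Z_i^TAZ_i]_\kappa Z_iZ_i^T-\operatorname{tr}(A)I-2A.$$

**Lemma 3.** *For fixed symmetric $A$ with $\|A\|_*\le1$,*

$$\Pr\{\|\widehat C(A)-C(A)\|_{\rm op}>\eta\}\le\delta/(3p).$$

Both lemmas are proved in Appendix C.

### 4.2 An explicit certificate without geometric loss

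**Public validation protocol.** Let $\beta_1,\dots,\beta_r$ be the columns of $B$.

1. On the first batch, stack the matrices $r^{-1/2}\widehat C(\beta_l\beta_l^T)$ vertically into $\widehat S$. Let $v_1,\dots,v_k$ be its orthonormal right singular vectors with singular value above $\eta$. If $k=0$, return $\ell_1=0$.
2. On the second batch, compute $E_i=\widehat C(v_iv_i^T)$. Soft-threshold its eigenvalues at $\eta$ to obtain $K_i$. Put $A_i=K_i/\|K_i\|_*$, or $A_i=0$ if $K_i=0$.
3. On the third batch, compute $E_i'=\widehat C(A_i)$.
4. Return

$$\ell_1=\frac1m\sum_{l=1}^r\operatorname{dist}(\beta_l,\mathcal E)^2,\qquad \mathcal E=\Big\{y:\frac1k\sum_{i=1}^k\big(\|E_iy\|^2+\|E_i'y\|^2\big)\le2\eta^2\Big\}.$$

The protocol does not use $c$. It needs $O((r+k)np^2)$ arithmetic operations, $O(r+k)$ products or eigendecompositions of $p\times p$ matrices, and $r$ projections onto an ellipsoid.

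**Theorem 4 (Linear-sample certificate).** *For every key, candidate and $a\in[0,1/2]$, with probability at least $1-\delta$ we have $k\le m$, $\ell_1\le o$ and, if $c>0$,*

$$\ell_1\ge o-\frac{138\,r\eta}c.$$

*Thus $n=O\big(r^2(p+\log(1/\delta))/(c\epsilon)^2\big)$ observations give loss at most $\epsilon\in(0,1)$.*

*Proof.* At most $3p$ contractions are estimated. Each probe has nuclear norm at most one and is fixed before its batch is read. By Lemma 3, all estimates are within $\eta$ of their targets with probability at least $1-\delta$. We work on this event.

*Coverage.* The population stack $S$ has rank at most $m$, and $\|\widehat S-S\|_{\rm op}\le\eta$. Hence $k\le m$. Every contraction annihilates $(I-P_U)\beta_l$, so this vector lies in $\mathcal E$. Therefore $\operatorname{dist}(\beta_l,\mathcal E)\le\|P_U\beta_l\|$, and $\ell_1\le o$.

*First batch.* Let $c>0$ and $t_j=\|P_jB\|_F^2$. Call block $j$ strong if $t_j\ge8r\eta/c$, and let $P_+$ project onto the strong blocks. The other blocks contribute at most $2r\eta/c$ to $o$.

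Lemma 2 and Cauchy–Schwarz give $\|SP_j\|_F^2\ge c^2t_j^2/(2r^2)$. Since $S^TS$ is block diagonal, each strong block contains a unit right singular vector $u$ of $S$ with singular value at least $\sqrt8\,\eta$.

Let $\Pi=\sum_iv_iv_i^T$. Then $\|S(I-\Pi)\|_{\rm op}\le2\eta$, so $\|(I-\Pi)u\|^2\le1/2$. Consequently

$$\sum_i\|P_jv_i\|^2\ge\tfrac12\quad\text{for every strong }j.\tag{3}$$

If $k=0$, there is no strong block and the claim follows.

*Second and third batches.* Write $C_i=C(v_iv_i^T)$. Soft thresholding gives $\|K_i-C_i\|_{\rm op}\le2\eta$. Weyl's inequality gives $\|K_i\|_*\le\|C_i\|_*\le2c$. For $\|y\|\le1$, Lemma 2 therefore yields

$$c^{-1}\|C(C_i)y\|\le2\|C(A_i)y\|+6\eta.$$

If also $y\in\mathcal E$, the average over $i$ of $\|C_iy\|^2+\|C(A_i)y\|^2$ is at most $8\eta^2$. Minkowski's inequality gives

$$\frac1k\sum_i\big(\|C_iy\|^2+c^{-2}\|C(C_i)y\|^2\big)\le(4\sqrt2+6)^2\eta^2\le144\eta^2.$$

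By (3) and $k\le m$, the average of $\|P_jv_i\|^4$ is at least $1/(4m^2)$ for each strong $j$. Lemma 2 then bounds the left side below by $c^2\|P_+y\|^2/(32m^2)$. Hence $\|P_+y\|\le68m\eta/c$.

Finally, let $y_l$ be the projection of $\beta_l$ onto $\mathcal E$. This set is closed, convex and contains zero, so $\|y_l\|\le1$. Thus

$$\|\beta_l-y_l\|^2\ge\|P_+\beta_l\|^2-2\|P_+y_l\|\ge\|P_+\beta_l\|^2-136m\eta/c.$$

Sum over $l$, divide by $m$, and add the loss from the blocks that are not strong. ∎

## 5 Gaussian planes and the price of passing the frontier

**Theorem 5 (Necessary observation counts).** *Under the assumptions of Theorem 1, even if $a$ is public,*

$$n^*(s,t)\ge\frac{\log(1/(2\delta))}{b\log(1/(2a))}.\tag{4}$$

*If $s\ge\psi(t)$, then $h=\min\{b,\lfloor m(1-t)/2\rfloor\}\ge1$ and*

$$n^*(s,t)>\frac a{48h(1-2a)}\Big\lfloor\frac{p-r-m}h\Big\rfloor.\tag{5}$$

*Proof.* A successful certificate tests $o\le s$ against $o\ge t$ with both errors at most $\delta$. Relative to the standard Gaussian, one block has density

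$$g=(2a)^{-1}\mathbf 1\{|\cos\phi|\le\sin\theta\},$$

where $\phi$ is its relative phase. Its Gaussian variance is $\chi=(1-2a)/(2a)$.

For (4), take one key with $U\subseteq W$ and one with $U\perp W$. Their supports are independent Gaussian events, each of probability $(2a)^b$. The minimum of the two $n$-sample densities therefore integrates to $(2a)^{bn}$. The two errors sum to at least this quantity.

*Two priors.* For (5), the inequality $\psi(t)<t$ forces $h\ge1$. If $h<b$, then $0\le m\psi(t)=mt-2h\le m-4h$. We can therefore fix $b-h$ common blocks with columns $\sqrt\rho\,e_i+\sqrt{1-\rho}\,e_i'$, where $e_i\in W$ and $e_i'\in W^\perp$ are orthonormal and $\rho=m\psi(t)/(m-4h)$. If $h=b$, there are no common blocks, $t\le1/2$ and $\psi(t)=0$.

Put $q=\lfloor(p-r-m)/h\rfloor\ge4$. For each remaining block choose a plane $W_j\subset W$ and a $q$-dimensional space $H_j\subset W^\perp$. Choose them orthogonal to one another and to all $e_i,e_i'$.

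Under the null prior, block $j$ is a uniform four-frame in $H_j$. Under the alternative prior, its first two columns are a fixed orthonormal basis of $W_j$, and its last two are a uniform two-frame in $H_j$. Blocks are drawn independently. The overlaps are respectively $\psi(t)\le s$ and $\psi(t)+2h/m\ge t$.

*Second moments.* Compare either mixture with the law $\mathsf P_*$ that has only the common blocks. Let $F,F'$ be independent draws of one remaining block. Let $O$ be the matrix of inner products between their random columns. We claim that

$$0\le\mathbb E_*\,g(F^TZ)g(F'^TZ)\le1+\chi\|O\|_{\rm op}^2.\tag{6}$$

If standard Gaussian vectors $G,G'$ have cross-covariance $O$, then $\mathbb Eu(G)u(G')=\sum_l\langle u_l,O^{\otimes l}u_l\rangle$, where $u_l$ are the normalized Hermite coefficients of $u$. For even, centered $u$, this is at most $\|O\|_{\rm op}^2\mathbb Eu^2$.

Under the null prior, apply this to $u=g-1$. Under the alternative, condition on the shared first pair. As a function of the second pair, $g-1$ is again even and centered. This proves (6).

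The matrix $O$ has at most sixteen entries. Each is distributed as a coordinate of a uniform unit vector in $\mathbb R^q$, whose even moments are at most those of $N(0,1/q)$. By Jensen's inequality,

$$\mathbb Ee^{n\chi\|O\|_F^2}\le\mathbb Ee^{16n\chi O_{11}^2}\le(1-32n\chi/q)^{-1/2}$$

whenever $32n\chi<q$. The mixture likelihood ratio is a product of $h$ factors that are independent under $\mathsf P_*^{\otimes n}$. If $96hn\chi\le q$, its second moment is at most

$$\big(1-\tfrac1{3h}\big)^{-h/2}\le\sqrt{3/2}<5/4.$$

Each mixture is then at total variation distance less than $1/4$ from $\mathsf P_*^{\otimes n}$. Their mutual distance is less than $1/2\le1-2\delta$, so the test cannot exist. ∎

## 6 Limitations and conclusion

Worst-case public validation has two regimes, separated by $\psi$. Below the frontier, the projected observations suffice in any ambient dimension. At and above it, order $p$ observations are necessary and are sufficient in polynomial time. In both regimes the confidence level enters only through $\log(1/\delta)$.

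The constants $\Delta$ and $K$ come from compactness. They affect the power of $\ell_0$, while its definition and coverage are explicit. Computing $\ell_0$ is a nonconvex problem in $mr+1$ variables. The constants of Theorem 4 are explicit but large, and we claim no numerical advantage at the experimental sizes of [1].

We do not determine the optimal dependence on rank, accuracy or signal strength. Near the hiding point, (5) scales as $p/c$ and Theorem 4 as $p/c^2$. At $a=0$ both certificates remain valid and Theorem 4 applies, but we do not assert the dichotomy. Image inversion errors are outside the model.

## A Identifiability of the projected mass

This appendix proves Theorem 2. For one block write $L_j\xi=(z,w)$, and define real quadratic forms in $\xi$ by

$$N=|z|^2+|w|^2,\qquad X+iY=2\bar zw.$$

Every nonzero linear combination of $X$ and $Y$ has signature $(2,2)$ on $\mathbb C^2$. It therefore cannot vanish identically on the image of a block of rank at least three.

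### A.1 Growth of the moment generating function

For Rayleigh $R$, we have $\rho^{-2}\log\mathbb Ee^{\rho yR}\to y_+^2/2$ as $\rho\to\infty$, uniformly for bounded $y$. The allowed phase pairs of a block form a compact set, invariant under negating either coordinate. Laplace's principle gives

$$\begin{aligned}\lim_{\rho\to\infty}\frac4{\rho^2}\log\mathbb Ee^{\rho\langle(z,w),V_j\rangle}
&=2\max_{\Theta,\,|D|\le\theta}\Big\{\big(\operatorname{Re}ze^{-i\Theta}\big)^2+\big(\operatorname{Im}we^{-i(\Theta+D)}\big)^2\Big\}\\
&=N+\max_{|D|\le\theta}|z^2-e^{2iD}w^2|.\end{aligned}$$

Now $|z^2-e^{2iD}w^2|^2=N^2-(X\cos D-Y\sin D)^2$, and

$$\min_{|D|\le\theta}|X\cos D-Y\sin D|=(|X|\cos\theta-|Y|\sin\theta)_+.$$

The Gaussian part of $\mu_{L,a}$ contributes $2|\xi|^2-2\sum_jN_j$ to the same limit. Hence, for every $a\in[0,1/2]$, the law determines the function

$$\sum_j\Big[N_j-\sqrt{N_j^2-(|X_j|\cos\theta-|Y_j|\sin\theta)_+^2}\Big].\tag{7}$$

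Give each block two *halves* $(N,H,J)$, indexed by $\epsilon=\pm1$:

$$J=\epsilon Y,\qquad H=X\cos\theta-J\sin\theta,\qquad N\pm H=|z\pm e^{i\epsilon\theta}w|^2.$$

Where $Y\ne0$, the block's term in (7) is the sum over its halves of

$$\mathbf 1\{HJ>0\}\big[N-\sqrt{(N+H)(N-H)}\big].$$

Replacing $w$ by $-w$ negates $H$ and $J$. We identify halves that differ in this way.

Call a half *regular* if its block has rank at least three and both $N+H$ and $N-H$ have rank two. For $0<\theta<\pi/2$, the four complex lines $z=\pm e^{\pm i\theta}w$ are distinct, and a real hyperplane contains at most one of them. So every block of rank at least three has a regular half.

### A.2 Separating square classes

Assume $\mu_{L,a}=\mu_{L',a'}$. Fix a regular half of either model, and let $G_1,G_2$ be positive multiples of its forms $N+H$ and $N-H$. They are irreducible and not proportional, and neither kernel contains the other.

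If $G_1+G_2$ has rank three, the two row spaces meet in a line. In that case we rescale $G_2$ so that

$$G_1=x^2+h^2,\qquad G_2=y^2+h^2\tag{8}$$

for independent linear forms $x,y,h$.

For any half, each of $N\pm H$ is zero, a square or irreducible. By unique factorization, $N^2-H^2$ lies in the square class of $G_1G_2$ in the field $\mathbb R(\xi)$ exactly when, after a sign change,

$$N=\alpha_1G_1+\alpha_2G_2,\qquad H=\alpha_1G_1-\alpha_2G_2,\qquad \alpha_1,\alpha_2>0.$$

Call these halves *members*. Every member is regular.

Let $\mathcal Z$ be the union of the zero sets of all nonzero polynomials $X,Y,H,N^2-H^2$ from both models. On a ball avoiding $\mathcal Z$, each term of (7) is either zero or $N-\sqrt{N^2-H^2}$ for a fixed half. Square roots from distinct square classes are linearly independent over $\mathbb R(\xi)$, since they transform by distinct characters of the Galois group. Therefore the step function

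$$\Lambda=\sum_{\text{members}}\sqrt{\alpha_1\alpha_2}\;\mathbf 1\{HJ>0\}\tag{9}$$

is the same for both models outside $\mathcal Z$.

### A.3 A jump that cannot cancel

In this subsection all members have angles in $(0,\pi/2)$. A tilde denotes a second member, from either model. Substituting $z=\pm e^{i\epsilon\theta}w$ gives

$$J=-H\sin\theta\quad\text{on }\ker G_1\cup\ker G_2.\tag{10}$$

It follows that

$$J\notin\operatorname{span}(G_1,G_2).\tag{11}$$

Otherwise (10) would hold everywhere. This would give $J\cos\theta+X\sin\theta\equiv0$, which is impossible at rank three or more.

**Lemma 4.** *If $\tilde J=\lambda J$, then $\lambda>0$, $\tilde\theta=\theta$ and $(\tilde N,\tilde H,\tilde J)=\lambda(N,H,J)$.*

*Proof.* Restricting to the two kernels in (10) gives $\tilde\alpha_i\sin\tilde\theta=\lambda\alpha_i\sin\theta$ for $i=1,2$. Thus $\lambda>0$ and $(\tilde N,\tilde H)=\lambda'(N,H)$, where $\lambda'=\lambda\sin\theta/\sin\tilde\theta$.

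We always have $|J|\le N$. Both values $J=\pm N$ are attained with $N>0$, because the image meets each complex line $w=\pm iz$ nontrivially. The same holds for the second member, so $\lambda'=\lambda$. ∎

**Lemma 5.** *For each member, $J$ has an irreducible factor $F$ that changes sign, divides no $\tilde H$, and divides $\tilde J$ only if $\tilde J$ is proportional to $J$.*

*Proof.* If $J$ is irreducible, take $F=J$ and use (11).

Suppose $J$ is reducible. Then the image of its block is a hyperplane on which $Y$ is degenerate. The matrix of $Y$ on $\mathbb C^2$ is a symmetric involution, so degeneracy means that $Y$ vanishes at the normal vector. That vector is thus $e^{i\gamma}(\lambda_1,\lambda_2)$ with $\lambda_1,\lambda_2$ real.

The image then contains the complex line $\lambda_1z+\lambda_2w=0$. On this line $J=0$, and $G_1/G_2$ is a finite positive constant $\rho$, because $e^{i\theta}$ is not real. Hence

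$$G_1-\rho G_2=x^2-\rho y^2+(1-\rho)h^2$$

vanishes on a hyperplane of $\mathbb R^r$. This forces $\rho=1$, and the hyperplane is $x=\sigma y$ for a sign $\sigma$. So $J=(x-\sigma y)F$. Reading the coefficients of $x^2$ and $y^2$ from (10) gives

$$F=-\sin\theta\,(\alpha_1x+\sigma\alpha_2y)+\alpha_3h$$

for some real $\alpha_3$.

The ratio of the $y$ and $x$ coefficients of $F$ has sign $\sigma$, so $F$ is not proportional to $x-\sigma y$. By (11), it is not proportional to $x+\sigma y$ either. A reducible $\tilde H$ is a multiple of $x^2-y^2$ by (8), so $F$ divides no $\tilde H$.

If $F$ divides $\tilde J$, the same argument gives $\tilde J=(x-\tilde\sigma y)\tilde F$. Then $\tilde F$ is proportional to $F$. Their coefficient ratios give $\tilde\sigma=\sigma$, so $\tilde J$ is proportional to $J$. ∎

The factor $F$ is linear or an irreducible indefinite quadratic form. Its real zero set therefore has a smooth point at which all non-proportional irreducible factors of the polynomials defining $\mathcal Z$ are nonzero. Cross the hypersurface at that point.

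By Lemmas 4 and 5, the indicators in (9) that change are exactly those of the positive multiples of the given member. These indicators coincide. So $\Lambda$ has a nonzero jump, whose size is the total weight $\sum\sqrt{\alpha_1\alpha_2}$ of those multiples.

### A.4 Completion of the proof

Since $\mathcal V(L)\ne0$, the first model has a regular half, and its function $\Lambda$ has a jump.

If $a'=1/2$, all halves of the second model have $H=-J$, so its $\Lambda$ is zero. If $a'=0$, the two halves of a block have the same $H$ and opposite $J$, so its $\Lambda$ is constant outside $\mathcal Z$. Both cases contradict the equality of the step functions. Hence $0<a'<1/2$.

Section A.3 now applies to both models. For each regular half of either model, its positive multiples have the same total weight in both. Weight and $N$ scale by the same factor, so these multiples also have the same total $N$. At least one such family is nonempty, and Lemma 4 gives $a'=a$.

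Divide the form $N_j$ of each block of rank at least three equally among its one or two regular halves. The partner of $(N,H,J)$ is $(N,H+2J\sin\theta,-J)$. Its regularity is unchanged by scaling, so proportional halves receive the same fraction. Summing over the families gives $\xi^T\mathcal V(L)\xi=\xi^T\mathcal V(L')\xi$ for all $\xi$. ∎

## B Stability at full rank

Suppose Proposition 1 fails. Then there are $\omega_k=(L_k,a)$ with $L_kL_k^T\succeq\lambda I$, and $\omega_k'=(L_k',a_k')$, such that

$$|o(L_k)-o(L_k')|>k\,d(\mu_{\omega_k},\mu_{\omega_k'}).\tag{12}$$

**Aligning the sequences.** Pass to limits $(L,a)$ and $(L',a')$ along a subsequence. They have the same law, and $L$ has rank $m$. Theorem 2 gives $a'=a$ and $\mathcal V(L')=L^TL$. Since this matrix has rank $m$, every block of $L'$ contributes to it. Thus $L'^TL'=L^TL$, and $L'=OL$ for an orthogonal $O$.

By (2), $\nu_a\circ O=\nu_a$. Replacing $L_k$ by $OL_k$ therefore changes neither its law nor its overlap. We may assume that both sequences converge to the same point $(L,a)$.

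Multiplying both complex coordinates of a block by one phase preserves every law and overlap. Use this torus action to move $L_k'$ to a point of its orbit nearest to $L_k$. Along a further subsequence,

$$\frac{\omega_k'-\omega_k}{\|\omega_k'-\omega_k\|}\to(\dot L,\dot a).$$

The limit is a unit vector, and $\dot L$ is orthogonal to the orbit through $L$. Dots will denote derivatives in this direction.

**The derivative vanishes.** The overlap is Lipschitz, so (12) gives $d(\mu_{\omega_k},\mu_{\omega_k'})/\|\omega_k'-\omega_k\|\to0$. The function (2) is smooth in $(\omega,\xi)$, and Fatou's lemma yields $\dot\varphi\equiv0$.

Put $x_j=L_j\xi$, $N_j=|x_j|^2$ and $f_j=c\,f(x_j)$. The terms of degrees four and six in Lemma 1 give

$$\sum_j\dot f_j=0,\qquad \sum_j(N_j\dot f_j+\dot N_jf_j)=0.$$

Since $L$ has rank $m$, the vectors $x_1,\dots,x_b$ form part of a coordinate system on $\mathbb R^r$. Every monomial of the quartic

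$$\dot f_j=\dot c\,f(x_j)+c\langle\nabla f(x_j),\dot L_j\xi\rangle$$

has degree at least three in $x_j$. Different blocks share no monomials, so each $\dot f_j=0$. Every monomial of the sextic $\dot N_jf_j$ has degree at least four in $x_j$. Hence each $\dot N_j=0$ as well.

**Only rotations remain.** The identity $\dot N_j=0$ says that $L_j^T\dot L_j$ is skew. Since $L_j$ is onto, $\dot L_j=A_jL_j$ for a skew $4\times4$ matrix $A_j$. Now $\dot f_j=0$ gives

$$f(e^{uA_j}x)=e^{-u\dot c/c}f(x)\qquad(u\in\mathbb R).$$

Maximizing over the unit sphere shows that $\dot c=0$. As $dc/da<0$ on $(0,1/2)$, we obtain $\dot a=0$.

The rotations $e^{uA_j}$ thus preserve $f$, and hence its critical set $\{z=0\}\cup\{w=0\}$. By continuity they rotate each of these planes. Invariance of $f$ makes the two speeds equal. So $\dot L$ is tangent to the torus orbit. It is also orthogonal to that orbit, so $(\dot L,\dot a)=0$, a contradiction. ∎

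## C Contraction identities and concentration

### C.1 Proof of Lemma 2

It suffices to treat one block. In the coordinates $\zeta=(\bar z,w)$, its cumulant is $-3c\operatorname{Re}(\zeta_1^2\zeta_2^2)$.

For a complex symmetric $2\times2$ matrix $M$, let $[M]$ be the real symmetric operator $\zeta\mapsto\overline{M\zeta}$. Its quadratic form is $\operatorname{Re}(\zeta^TM\zeta)$. Its singular values are those of $M$, each repeated twice.

For real symmetric $A=\sum_l\lambda_lv_lv_l^T$, put $h(A)=\sum_l\lambda_l\zeta(v_l)\zeta(v_l)^T$. Taking the Hessian of the quartic gives

$$C(A)=-\frac c2[\sigma h(A)],\qquad \sigma\begin{pmatrix}h_{11}&h_{12}\\h_{12}&h_{22}\end{pmatrix}=\begin{pmatrix}h_{22}&2h_{12}\\2h_{12}&h_{11}\end{pmatrix}.$$

Each entry of $h(A)$ evaluates $A$ on two complex vectors of norm $\sqrt2$, so has modulus at most $2\|A\|_{\rm op}$. This proves $\|C(A)\|_{\rm op}\le3c\|A\|_{\rm op}$.

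Evaluation on a real basis gives $h([M])=2\bar M$. With $\zeta=\zeta(v)$, we obtain

$$C_v=-\frac c2[\sigma(\zeta\zeta^T)],\qquad C(C_v)=\frac{c^2}2[\sigma^2(\bar\zeta\bar\zeta^T)].$$

Write $\zeta=(xe^{i\alpha},ye^{i\gamma})$ with $x,y\ge0$, and put $\Phi=\operatorname{diag}(e^{-i\alpha},e^{-i\gamma})$. The two bracketed matrices are $e^{2i(\alpha+\gamma)}\Phi M_1\Phi$ and $\Phi M_2\Phi$, where

$$M_1=\begin{pmatrix}y^2&2xy\\2xy&x^2\end{pmatrix},\qquad M_2=\begin{pmatrix}x^2&4xy\\4xy&y^2\end{pmatrix}.$$

Let $\tau=x^2+y^2$ and $u=xy\le\tau/2$. Then $\|M_1\|_F^2=\tau^2+6u^2$ and $\|M_1\|_*=\sqrt{\tau^2+12u^2}\le2\tau$. These give the two norm bounds.

The matrix $M_1^2+M_2^2$ has diagonal entries $\tau^2+18u^2$ and off-diagonal entries $6u\tau$. Its least eigenvalue is

$$\tau^2/2+18(u-\tau/6)^2\ge\tau^2/2,$$

which gives the remaining inequality. ∎

### C.2 Proof of Lemma 3

The projection of $Z$ onto the second planes of all blocks is standard Gaussian. So is its projection onto their orthogonal complement. For a unit vector $v$, Minkowski's inequality therefore gives

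$$\mathbb E(v^TZ)^{2k}\le m_k:=2^k(2k-1)!!.$$

Put $Y=Z^TAZ$ and $X=(v^TZ)^2$. Since $\|A\|_*\le1$, we also have $\mathbb E|Y|^k\le m_k$. Hölder's inequality gives $\mathbb EY^2X^k\le m_{k+2}$.

As $(|Y|-\kappa)_+\le Y^2/(4\kappa)$, clipping causes an operator-norm bias of at most $m_3/(4\kappa)=30/\kappa$.

We have $m_4=1680$ and $m_{k+3}/m_{k+2}=4k+10\le6(k+1)$ for $k\ge2$. Hence

$$\mathbb E\big|[Y]_\kappa X\big|^k\le\kappa^{k-2}m_{k+2}\le\frac{k!}2\,1680\,(6\kappa)^{k-2}\qquad(k\ge2).$$

Under this moment condition, Bernstein's inequality [14, Theorem 2.10] bounds the deviation of the batch mean by

$$\sqrt{3360\,x/n_0}+6\kappa x/n_0,$$

except with probability $2e^{-x}$. A $1/4$-net of the sphere has at most $9^p$ points and controls the operator norm within a factor of two. The total error is at most

$$\big(2\sqrt{3360}+12+30\big)\sqrt{x/n_0}\le\eta,$$

except with probability $2\cdot9^pe^{-x}\le\delta/(3p)$. ∎
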